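# An inertial relaxed algorithm with nearly optimal iteration number for the multiple-sets split feasibility problem with convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple-sets split feasibility problem in Hilbert spaces when the sets are level sets of convex polynomials of degree at most $k$. Suppose that the solution set contains a ball of radius $\rho$ whose centre is within distance $R$ of the starting point, and put $N=R/\rho$. We give an inertial relaxed algorithm, with no input parameters, that finds an exact solution in $O(k^3N\log(2kN))$ iterations. Each iteration linearizes every constraint once and projects onto the intersection of the resulting half-spaces. The bound does not depend on the operator, the coefficients, the number of sets or the dimension. For deterministic algorithms in infinite dimension, we show that order $N$ is necessary already for $k=2$, and that the classical order $N^2$ cannot be improved if the degree is unrestricted.

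**MSC:** 65K05; 90C25; 90C60

**Keywords:** Multiple-sets split feasibility problem; Inertial relaxed algorithm; Convex polynomial; Iteration number; Finite termination

## 1 Introduction

Throughout, $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [2] asks for a point $x^*$ with

$$x^*\in\bigcap_{i=1}^tC_i,\qquad Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$

It models inverse problems such as radiation therapy planning. We denote its solution set by $S$ and assume that

$$C_i=\{x\in H_1:c_i(x)\le0\},\qquad Q_j=\{y\in H_2:q_j(y)\le0\}, \tag{1.2}$$

where the functions $c_i$ and $q_j$ are convex.

Projections onto such sets are expensive. Building on Fukushima [7], Yang [23] replaced the sets by half-spaces obtained from linearization. Shehu and Gibali [20] added an inertial step at every second iteration,

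$$y_n=x_n+\beta_n(x_n-x_{n-1}). \tag{1.3}$$

Chen and Li [3] carried this scheme over to the MSSFP. They avoid $\|A\|$ by an Armijo-type line search, and they seek inertial factors close to one. Experiments with quadratic constraints led them to speculate that the starting point hardly affects the iteration number. Their theorem, however, concerns weak convergence and gives no bound on that number.

We ask how many iterations are needed if the operator is to be absent from the bound as well as from the stepsize. Let $w_0\notin S$ be the starting point, and suppose that $S$ contains a closed ball:

$$B(z,\rho)\subset S,\qquad \|w_0-z\|\le R,\qquad N=R/\rho. \tag{1.4}$$

The perceptron argument [16] shows that normalized subgradient steps of length $\rho$ reach $S$ within $N^2$ iterations. For general convex functions in infinite dimension, this order is optimal [14]. For other finitely convergent half-space methods, see [6, 8].

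Acceleration is known under additional structure. Soheili and Peña [22] obtain a bound linear in the inverse margin for linear inequalities. For quadratic inequalities, order $N$ follows from Nesterov's minimax scheme [15, Sect. 2.3] after each constraint is divided by the norm of its Hessian, which here involves $A$. Renegar [17] treats hyperbolic programs, and Liu and Grimmer [11] treat smooth or strongly convex sets. Both work from known interior points.

Recent accelerated level methods [4, 10] need no smoothness constants as input, but such constants enter their bounds. The same is true of the bounds under generalized smoothness in [9]. For polynomials of degree $k$, inserting the Lipschitz constant of the gradient on $B(z,R)$ into the usual accelerated estimate gives order $N^{k/2}$, as $\|x\|^k-1$ shows. This gains nothing over $N^2$ when $k\ge4$. Ellipsoid methods for convex polynomials, as in [21], depend on the dimension. For $k\ge4$ we know of no earlier $o(N^2)$ bound that depends on $N$ and $k$ alone.

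We prove three results, all in exact arithmetic.

1. For convex polynomials of degree at most $k$ satisfying (1.4), a parameter-free inertial relaxed algorithm reaches $S$ in $O(k^3N\log(2kN))$ iterations, with an absolute constant (Theorem 3.1).
2. In infinite dimension, every deterministic algorithm needs order $N$ operator products in the worst case, even for one quadratic constraint (Theorem 4.1).
3. In infinite dimension, every deterministic first-order algorithm needs order $N^2$ evaluations on some convex polynomial if the degree is unrestricted (Theorem 4.2).

The main tool is Lemma 2.3. It bounds the curvature of a convex polynomial at any point by the slack that its linearization leaves at $z$. The algorithm can therefore repay each linearization error by cutting more deeply afterwards, without estimating either quantity.

Several ingredients come from earlier work. Projection onto linearized inequalities goes back to Robinson [18]; see also [5]. Deepened half-spaces were used for finite termination in [6]. Muehlebach and Jordan [12] combine momentum with linearized constraints whose violation decays geometrically. The auxiliary sequence in Lemma 3.1 is the usual one for Nesterov's method [15]. Theorem 4.1 is the standard construction of [13] expressed in terms of $N$, and Theorem 4.2 adds an interpolation step to the resisting oracle of [14].

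Section 2 develops the inequalities for convex polynomials. Section 3 contains the algorithm and its analysis, Sect. 4 gives lower bounds and examples, and Sect. 5 concludes.

## 2 Preliminaries

We write $P_E$ for the metric projection onto a nonempty closed convex set $E$. It satisfies

$$\|P_Ey-v\|^2\le\|y-v\|^2-\|P_Ey-y\|^2,\qquad v\in E. \tag{2.1}$$

A *polynomial of degree at most $k$* on a Hilbert space is a continuous function whose restriction to every line is a polynomial of degree at most $k$. We always take $k\ge1$. A convex polynomial is Gâteaux differentiable.

For a continuous, convex, Gâteaux differentiable function $g$, put

$$\ell(y;x)=g(y)+\langle\nabla g(y),x-y\rangle,\qquad D(x,y)=g(x)-\ell(y;x)\ge0.$$

Given $K\ge1$, we call $g$ *$K$-regular* if, for all $y$ and $h$,

$$D(y+\tau h,y)\le K\tau^2D(y+h,y),\qquad |\tau|\le1/K. \tag{2.2}$$

Then (2.2) also holds for $1/K\le\tau\le1$, because convexity bounds its left side by $\tau D(y+h,y)$.

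No norm appears in (2.2). The property is preserved, with the same $K$, by nonnegative linear combinations and by composition with continuous affine maps. In particular, it passes from $q_j$ to $q_j\circ A$.

**Lemma 2.1** (Markov and Chebyshev; see [1, Sect. 5.1]) *A real polynomial $P$ of degree at most $k$ satisfies*

$$\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|,\qquad |P(\tau)|\le(2|\tau|)^k\max_{[-1,1]}|P|\quad(|\tau|\ge1).$$

**Lemma 2.2** *Every convex polynomial of degree at most $k$ is $3k^2$-regular.*

*Proof* The function $P(\tau)=D(y+\tau h,y)/\tau$ is a polynomial of degree less than $k$ with $P(0)=0$. By convexity, $0\le P\le P(1)$ on $[0,1]$. Repeated use of Lemma 2.1 gives $|P^{(j)}(0)|\le(2k^2)^jP(1)$. Hence, for $|\tau|\le1/(3k^2)$,

$$|P(\tau)|\le\bigl(e^{2k^2|\tau|}-1\bigr)P(1)\le3k^2|\tau|P(1).$$

Multiplying by $|\tau|$ gives (2.2). $\square$

**Lemma 2.3** *Let $g$ be $K$-regular with $g\le0$ on $B(z,\rho)$, and define the slack $s(y)=-\ell(y;z)$. Then:*

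(i) *$s(y)\ge\rho\|\nabla g(y)\|$ and $s(y)\ge s(z)$.*

(ii) *If $\|x-y\|\le\rho/K$, then $D(x,y)\le2K^2\rho^{-2}s(y)\|x-y\|^2$.*

(iii) *If $x=y+\theta(y-z)+v$ with $0\le\theta\le1/(3K)$ and $\|v\|\le\rho/(2K)$, then $s(x)\le5s(y)$.*

(iv) *If $\|y-z\|\le M\rho$ with $M\ge1$, then $s(y)\le25(4KM)^\nu s(z)$, where $\nu=7K$. For a polynomial of degree at most $k$, one may take $\nu=k$.*

(v) *If $g(x)\le\lambda s(x)$ with $0\le\lambda\le1/(4K)$, then $g(x+2\lambda(z-x))\le0$.*

*Proof* Part (i) follows from $\ell(y;\cdot)\le g\le0$ on $B(z,\rho)$ and $s(z)=-g(z)$.

Fix $y$ and put $\psi=D(\cdot,y)$. By (i), $\psi\le2s(y)$ on $B(z,\rho)$. Apply (2.2) with $y+h\in B(z,\rho)$ and $\tau=\pm1/K$. This gives $\psi\le2s(y)/K$ on the two balls of radius $\rho/K$ centred at $y\pm(y-z)/K$. Since $\psi$ is convex,

$$\psi\bigl(y+\theta(y-z)+v\bigr)\le\frac{2s(y)}K\qquad\text{for }|\theta|\le\frac1K,\ \|v\|\le\frac\rho K. \tag{2.3}$$

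(ii) Write $x=y+\tau h$ with $\|h\|=\rho/K$ and $\tau=K\|x-y\|/\rho\le1$. Then (2.2) and (2.3) give $\psi(x)\le2\tau^2s(y)$.

(iii) The point $x'=x+(x-z)/(2K)$ is covered by (2.3), because $\theta+(1+\theta)/(2K)\le1/K$ and $(1+1/(2K))\|v\|\le\rho/K$. Using convexity and $\psi\ge0$, we obtain

$$s(x)-s(y)=\langle\nabla\psi(x),x-z\rangle-\psi(x)\le2K\psi(x')\le4s(y).$$

(iv) Put $h=(y-z)/(2KM)$. By (i) and (iii), $0\le s(z+\tau h)\le5s(z)$ for $|\tau|\le1$. One can pass from $z+h$ to $y$ by at most $4K\log(2KM)+1$ dilations about $z$, each of ratio at most $1+1/(3K)$. By (iii), each dilation multiplies $s$ by at most $5$. The first claim follows from $4\log5<7$.

If $g$ is a polynomial and $\varphi(\tau)=g(z+\tau h)$, then $s(z+\tau h)=\tau\varphi'(\tau)-\varphi(\tau)$ has degree at most $k$. The second claim follows from Lemma 2.1 with $\tau=2KM$.

(v) We have $D(z,x)=g(z)+s(x)\le s(x)$. With $\tau=2\lambda\le1/(2K)$, inequality (2.2) yields

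$$g\bigl(x+\tau(z-x)\bigr)\le(1-\tau)g(x)-\tau s(x)+K\tau^2s(x)\le(\lambda-\tau/2)s(x)=0.\qquad\square$$

From now on, $g_1,\dots,g_{t+r}$ denote the functions $c_i$ and $q_j\circ A$, so that $S=\{x:g_l(x)\le0\text{ for all }l\}$. The symbols $\ell_l$, $D_l$ and $s_l$ refer to $g_l$. Until the end of Sect. 3, we assume that $S\ne\emptyset$ and that all $g_l$ are $K$-regular, and $\nu$ is as in Lemma 2.3(iv).

For $w\notin S$, put

$$d(w)=\operatorname{dist}(w,S),\qquad \delta(w)=\max_{l:\,g_l(w)>0}\frac{g_l(w)}{\|\nabla g_l(w)\|}.$$

The number $\delta(w)$ is the largest distance from $w$ to one of the half-spaces $\{\ell_l(w;\cdot)\le0\}$. These contain $S$, so $0<\delta(w)\le d(w)$.

**Lemma 2.4** *Let $w\notin S$, $B(z,\rho)\subset S$ and $\|w-z\|\le M\rho$. Then:*

(i) *$d(w)\le4KM\delta(w)$.*

(ii) *$S$ contains a ball $B(z',d(w)/M)$ with $\|w-z'\|\le2d(w)$.*

*Proof* (i) Put $\lambda=\delta(w)/\rho$. By Lemma 2.3(i), $g_l(w)\le\lambda s_l(w)$ for all $l$. If $\lambda\le1/(4K)$, Lemma 2.3(v) gives $d(w)\le2M\delta(w)$. Otherwise $d(w)\le M\rho\le4KM\delta(w)$.

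(ii) Let $p=P_Sw$, $\theta=d(w)/(M\rho)\le1$ and $z'=p+\theta(z-p)$. By convexity, $B(z',\theta\rho)\subset S$. Since $\|z-p\|\le M\rho$, we have $\|w-z'\|\le2d(w)$. $\square$

## 3 The algorithm and convergence analysis

The algorithm consists of *runs*. In a run, the $l$th constraint is allowed a violation $T_l^n$, which decreases geometrically. As in (1.3), inertia is switched on and off, but the switch is decided by the length of the projection step.

**Algorithm 3.1** (One run)

*Step* 1: Given $w\notin S$ and $\alpha\in(0,1/2]$, put $\beta=1-\alpha$, $\delta=\delta(w)$, $n=0$, and

$$x_0=y_0=w,\qquad\sigma_0=\alpha\delta,\qquad T_l^0=\max\{g_l(w),0\}.$$

*Step* 2: Form the set

$$E_n=\bigl\{x:\ \ell_l(y_n;x)+2\alpha\sigma_n\|\nabla g_l(y_n)\|\le\beta T_l^n,\ \ l=1,\dots,t+r\bigr\}. \tag{3.1}$$

If $E_n=\emptyset$, the run fails. Otherwise compute

$$p_n=P_{E_n}y_n,\qquad\sigma_{n+1}=\bigl(\sigma_n^2+\|p_n-y_n\|^2\bigr)^{1/2}.$$

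If $\sigma_{n+1}>\delta$ or $\|p_n-w\|>\delta/\alpha$, the run fails.

*Step* 3: If $\|p_n-y_n\|^2>\alpha\sigma_n^2$, call the iteration *long*, put

$$x_{n+1}=x_n,\qquad y_{n+1}=p_n,\qquad T_l^{n+1}=T_l^n,$$

and go to Step 5.

*Step* 4: Otherwise call the iteration *short*. If

$$\ell_l(y_n;p_n)+\alpha\sigma_n\|\nabla g_l(y_n)\|\le0\quad\text{for all }l, \tag{3.2}$$

end the run and return $p_n$. If not, put

$$x_{n+1}=p_n,\qquad y_{n+1}=p_n+\beta(p_n-x_n),\qquad T_l^{n+1}=\beta T_l^n.$$

*Step* 5: Increase $n$ by one and go to Step 2.

**Algorithm 3.2** (The parameter-free inertial relaxed algorithm) Given $w_0\notin S$, perform the following round for $\alpha=1/2,1/4,1/8,\dots$.

*Step* 1: Run Algorithm 3.1 from $w_0$. If it fails, go to the next $\alpha$. Otherwise let $w_1$ be its output, and stop if $w_1\in S$.

*Step* 2: Run Algorithm 3.1 from $w_1$. If it returns a point of $S$, stop. Otherwise go to the next $\alpha$.

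An iteration evaluates each $c_i$ and $q_j$ once, together with its gradient. It uses one product with $A$ and $r$ products with $A^*$. The projection onto $E_n$ reduces to a quadratic program in $t+r$ variables and has a closed form when $t=r=1$.

Note that (3.1) uses the allowed violation $T_l^n$ and not the actual value $g_l(x_n)$. Thus the linearization error of a short iteration must be repaid at the next one. The first lemma shows that this is possible when $\alpha$ is small.

**Lemma 3.1** *Consider a run from $w$. Suppose that $B(z,\rho)\subset S$, $\|w-z\|\le R$ and $8K\alpha R\le\rho$. Then in every iteration $n$,*

$$E_n\ne\emptyset,\qquad\|p_n-z\|\le R,\qquad\|p_n-y_n\|\le\alpha R,\qquad\sigma_{n+1}\le\sqrt2\,\alpha R. \tag{3.3}$$

*In every short iteration, with slacks taken at $z$,*

$$D_l(p_n,y_n)\le\frac{2K^2\alpha\sigma_n^2}{\rho^2}\,s_l(y_n)\le\frac\alpha{16}\,s_l(y_n). \tag{3.4}$$

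*Proof* Define $u_0=w$ and $u_{n+1}=(p_n-\beta x_n)/\alpha$. For both kinds of update,

$$y_n=\beta x_n+\alpha u_n,\qquad p_n=\beta x_n+\alpha u_{n+1}.$$

We show by induction that

$$v_n:=\beta x_n+\alpha z\in E_n. \tag{3.5}$$

We first note what follows if (3.5) holds up to an index $j$. By (2.1),

$$\|u_{i+1}-z\|^2+\alpha^{-2}\|p_i-y_i\|^2\le\|u_i-z\|^2,\qquad i\le j.$$

Hence $u_0,\dots,u_{j+1}\in B(z,R)$ and $\sum_{i\le j}\|p_i-y_i\|^2\le\alpha^2R^2$. The points $p_j$ and $x_{j+1}$ are convex combinations of these $u_i$, so they also lie in $B(z,R)$. Since $\sigma_0\le\alpha R$, we obtain (3.3) at index $j$. If iteration $j$ is short, Lemma 2.3(ii) gives (3.4), because $4K^2\alpha^2R^2/\rho^2\le1/16$.

Now assume (3.5) for all indices below $n$. We claim that

$$g_l(x_n)\le T_l^n+\tfrac5{16}\alpha s_l(y_n). \tag{3.6}$$

If no short iteration has occurred, then $x_n=w$ and (3.6) is clear. Otherwise let $j<n$ be the last short iteration. Then $x_n=p_j\in E_j$ and $T_l^n=\beta T_l^j$, so

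$$g_l(x_n)=\ell_l(y_j;p_j)+D_l(p_j,y_j)\le T_l^n+\tfrac1{16}\alpha s_l(y_j).$$

Moreover,

$$\|y_j-y_n\|\le\|y_j-p_j\|+\alpha\|u_n-x_n\|\le3\alpha R\le\frac\rho{2K}.$$

Lemma 2.3(iii) gives $s_l(y_j)\le5s_l(y_n)$, which proves (3.6).

By Lemma 2.3(i) and $\sigma_n\le\sqrt2\,\alpha R$, we also have $2\alpha\sigma_n\|\nabla g_l(y_n)\|\le\frac12\alpha s_l(y_n)$. Therefore

$$\ell_l(y_n;v_n)+2\alpha\sigma_n\|\nabla g_l(y_n)\|\le\beta g_l(x_n)-\alpha s_l(y_n)+\tfrac12\alpha s_l(y_n)\le\beta T_l^n.$$

This is (3.5) at index $n$. $\square$

The next lemma bounds the length of every run, whether or not $\alpha$ is small.

**Lemma 3.2** *Let $w\notin S$, $B(z,\rho)\subset S$ and $\|w-z\|\le M\rho$. For every $\alpha\in(0,1/2]$, the run from $w$ ends within $O(\nu\alpha^{-1}\log(KM/\alpha))$ iterations, with an absolute constant.*

*Proof* We count the iterations that do not end the run.

A long iteration multiplies $\sigma_n^2$ by more than $1+\alpha$, while $\alpha\delta\le\sigma_n\le\delta$. There are therefore at most $3\alpha^{-1}\log(1/\alpha)$ long iterations.

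For the short iterations, take slacks at the centre of the ball $B(z',d(w)/M)$ from Lemma 2.4(ii). Lemma 2.3(i) and (iv) give

$$T_l^0\le\delta\|\nabla g_l(w)\|\le Ms_l(w)\le25M(8KM)^\nu s_l(z'). \tag{3.7}$$

Suppose that iteration $n$ is the $a$th short one and that (3.2) fails for an index $l$. Put $G=\|\nabla g_l(y_n)\|$, so that $\ell_l(y_n;p_n)>-\alpha\sigma_nG$. Since $p_n\in E_n$,

$$\beta^aT_l^0>\alpha\sigma_nG\ge\alpha^2\delta G. \tag{3.8}$$

In particular, $T_l^0>0$. The tests in Step 2 and Lemma 2.4 give

$$s_l(z')\le s_l(y_n)\le-\ell_l(y_n;p_n)+G\|p_n-z'\|\le G\Bigl(\alpha\delta+\frac\delta\alpha+2d(w)\Bigr)\le\frac{6KM\delta G}\alpha. \tag{3.9}$$

Combining (3.7)–(3.9), we get

$$e^{\alpha a}\le\beta^{-a}\le150KM^2(8KM)^\nu\alpha^{-3}.$$

Taking logarithms bounds $a$ as required. $\square$

**Lemma 3.3** *Assume (1.4). If Algorithm 3.2 reaches a round with $\alpha\le1/(16KN)$, it stops in that round at a point of $S$.*

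*Proof* Consider a run from any $w\notin S$ with $\|w-z\|\le R$. Lemma 3.1 applies to $B(z,\rho)$. It also applies to the ball $B(z',d(w)/N)$ of Lemma 2.4(ii), with $2d(w)$ in place of $R$. The second application and Lemma 2.4(i) give

$$\sigma_{n+1}\le3\alpha d(w)\le12KN\alpha\delta\le\delta,\qquad\|p_n-w\|\le4d(w)\le16KN\delta\le\delta/\alpha. \tag{3.10}$$

Thus the run does not fail. By Lemma 3.2, it returns a point $p_n$, and $p_n\in B(z,R)$ by (3.3). Condition (3.2) gives

$$g_l(p_n)\le-\alpha\sigma_n\|\nabla g_l(y_n)\|+D_l(p_n,y_n). \tag{3.11}$$

In the rest of the proof, slacks are taken at $z$.

For the first run, (3.11), (3.4) and Lemma 2.3(iii) yield

$$g_l(w_1)\le\frac\alpha{16}s_l(y_n)\le\frac\alpha2s_l(w_1)\quad\text{for all }l.$$

By Lemma 2.3(v), $d(w_1)\le\alpha R$.

Suppose that $w_1\notin S$, and consider the last iteration $n$ of the second run. Since $w_1\in B(z,R)$, estimate (3.10) applies and gives $\sigma_n\le3\alpha^2R$. Assume that $g_l(p_n)>0$ for some $l$. By (3.4),

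$$\ell_l(y_n;p_n)>-D_l(p_n,y_n)\ge-\tfrac12s_l(y_n).$$

Consequently,

$$R\|\nabla g_l(y_n)\|\ge\ell_l(y_n;p_n)-\ell_l(y_n;z)\ge\tfrac12s_l(y_n).$$

Substituting this and the first inequality of (3.4) into (3.11), we find

$$g_l(p_n)\le\alpha\sigma_ns_l(y_n)\Bigl(\frac{2K^2\sigma_n}{\rho^2}-\frac1{2R}\Bigr)\le\frac{\alpha\sigma_ns_l(y_n)}{2R}\bigl(12K^2\alpha^2N^2-1\bigr)\le0.$$

This contradiction shows that $p_n\in S$. $\square$

**Theorem 3.1** *Let all $c_i$ and $q_j$ be convex polynomials of degree at most $k$, and assume (1.4). Then Algorithm 3.2 stops at a point of $S$ after at most*

$$C_0\,k^3N\log(2kN)$$

*iterations in total, where $C_0$ is an absolute constant. If the $c_i$ and $q_j$ are only assumed to be $K$-regular, the same holds with the bound $C_0K^2N\log(2KN)$.*

*Proof* By Lemmas 3.2 and 3.3, the algorithm stops, and every round it performs has $\alpha\ge1/(32KN)$.

In each round, Lemma 3.2 applies to the first run with $M=N$. If there is a second run, the test in Step 2 of Algorithm 3.1 ensures that

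$$\|w_1-z\|\le R+\delta(w_0)/\alpha\le2R/\alpha.$$

Lemma 3.2 then applies with $M=2N/\alpha$. Hence the round takes $O(\nu\alpha^{-1}\log(2KN))$ iterations.

The sum of $\alpha^{-1}$ over all rounds is at most $64KN$, so the total is $O(\nu KN\log(2KN))$. In general $\nu=7K$. For polynomials, each $q_j\circ A$ also has degree at most $k$, and we take $K=3k^2$ and $\nu=k$. $\square$

The algorithm uses none of $z$, $\rho$, $R$, $k$ and $K$. Theorem 3.1 therefore holds simultaneously for all balls contained in $S$.

## 4 Lower bounds and examples

The first result shows that, for each fixed $k\ge2$, Theorem 3.1 is optimal among deterministic algorithms up to the logarithm. A *call* submits a pair $(x,y)$ and receives $(Ax,A^*y)$. When $r=1$, an iteration of Algorithm 3.1 uses two calls.

**Theorem 4.1** *Let $n\ge1$, $H_1=H_2=\ell^2$, $t=r=1$ and $w_0=0$. Fix a unit vector $f_1$, and let $c_1\equiv-1$ and $q_1(y)=\|y-f_1\|^2-1/(4n)$. Suppose that a deterministic algorithm knows $c_1$ and $q_1$ and accesses $A$ through fewer than $n$ calls. Then there is an operator $A$ for which (1.4) holds with $N=4n$ and the output is not in $S$.*

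*Proof* We may assume that there are exactly $n-1$ calls. With $e_0=0$ and orthonormal families $(e_j)_{j=1}^n$ and $(f_j)_{j=1}^n$ to be chosen, let

$$Ax=\sum_{j=1}^n\langle e_j-e_{j-1},x\rangle f_j,\qquad A^*y=\sum_{j=1}^n\langle f_j,y\rangle(e_j-e_{j-1}).$$

At the $i$th call, choose $e_i$ orthogonal to all vectors $x$ submitted so far, and choose $f_{i+1}$ orthogonal to all vectors $y$ submitted so far. Finally, choose $e_n$ orthogonal to all submitted $x$ and to the output $\hat x$. Only the terms with $j\le i$ contribute to the $i$th answer, so all answers are consistent with the final $A$.

The coordinates of $A\hat x-f_1$ along $f_1,\dots,f_n$ sum to $-1$. Hence $\|A\hat x-f_1\|^2\ge1/n$ and $\hat x\notin S$. On the other hand, $z=e_1+\dots+e_n$ satisfies $Az=f_1$ and $\|z\|=\sqrt n$. Since $\|A\|\le2$, we have $B(z,1/(4\sqrt n))\subset S$. $\square$

The second result shows that the degree cannot be removed from Theorem 3.1.

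**Theorem 4.2** *Consider a deterministic algorithm on $\ell^2$ that accesses a function $c$ through values and gradients. For every $n\ge1$ there is a convex polynomial $c$ such that $S=\{c\le0\}$ contains a ball $B(z,1)$ with $\|z\|=4\sqrt n$, and none of the first $n$ evaluated points lies in $S$.*

*Proof* We may assume that the evaluated points $x_1,\dots,x_n$ are distinct. Choose orthonormal vectors $e_i$ successively, with $e_i\perp x_1,\dots,x_i$, and let

$$f(x)=\max_{1\le j\le n}\Bigl(2-\frac jn-\langle e_j,x\rangle\Bigr)+\frac{\|x\|^2}{25n}.$$

At $x_i$ the maximum is attained only at indices $j\le i$. We can therefore answer with $a_i=f(x_i)\ge1$ and with the subgradient $b_i$ given by the first maximizing index.

Put $z=4(e_1+\dots+e_n)$. Then $f<0$ on $B(z,1)$. As $f$ is strictly convex,

$$a_j>a_i+\langle b_i,x_j-x_i\rangle\quad(i\ne j),\qquad a_i+\langle b_i,z-x_i\rangle+\|b_i\|<0. \tag{4.1}$$

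Let $V$ be the span of all $x_i$ and $e_j$, and let $U\subset(\mathbb R\times V)^n$ be the open set of data $(a_i,b_i)_i$ satisfying (4.1). Let $\Pi$ be the set of data $(P(x_i),\nabla P(x_i))_i$ of convex polynomials $P$ on $V$ with $P\le0$ on $B(z,1)\cap V$. The set $\Pi$ is convex.

We show that $U\subset\overline\Pi$. For data in $U$, the function

$$h(x)=\max_i\{a_i+\langle b_i,x-x_i\rangle\}$$

is negative on $B(z,1)\cap V$ and is differentiable at each $x_i$, with value $a_i$ and gradient $b_i$. Choose $L$ so that this ball and all $x_i$ lie in the interior of $B(0,L)$.

Mollify $h$, add a small multiple of $\|x\|^2$, and approximate the result by a polynomial in the $C^2$ norm on $B(0,3L)$. This gives a polynomial close to $h$ with positive definite Hessian on $B(0,3L)$. Now add $(\|x\|/(2L))^{2m}$. For large $m$, the sum is convex on all of $V$, and the added term is arbitrarily small on $B(0,L)$.

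Thus $h$ is a uniform limit on $B(0,L)$ of convex polynomials. Their gradients converge at each $x_i$ [19, Theorem 24.5], so $U\subset\overline\Pi$.

A convex set in finite dimension has the same interior as its closure. Hence $U\subset\Pi$, and some admissible $P$ reproduces all our answers. The polynomial $c=P\circ P_V$ has the required properties. $\square$

*Example 4.1* For fixed parameters, the algorithm of Chen and Li [3] can need order $N^2$ iterations just to halve the distance to $S$. Take $H_1=H_2=\mathbb R^2$, $A=I$, auxiliary set $\mathbb R^2$, equal weights, and

$$c_1(a,b)=\varepsilon a+\sqrt{1-\varepsilon^2}\,b,\qquad q_1(a,b)=\varepsilon a-\sqrt{1-\varepsilon^2}\,b.$$

Start from $x_0=x_1=(1,0)$. Since $B((-1,0),\varepsilon)\subset S$, we have (1.4) with $N=2/\varepsilon$.

At $(a,0)$ with $a>0$, the distance to $S$ is $a$ and the gradient of their proximity function is $(\varepsilon^2a,0)$. Let $\gamma$ be their initial trial stepsize, and suppose that $\eta=\gamma\varepsilon^2\le1/4$. Their two gradient steps together multiply $a$ by a factor in $[1-\eta,1]$. An inertial step multiplies it by at least $1-2\eta$. After $n$ iterations, the distance is therefore at least $(1-3\eta)^n$. Halving it takes at least $N^2/(24\gamma)$ iterations.

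*Example 4.2* Theorem 3.1 also covers the constraints $\sum_i|\langle a_i,x\rangle-b_i|^p\le1$ for real $p\ge2$, with a bound independent of the number of terms. It suffices to show that $|\cdot|^p$ is $16p$-regular on $\mathbb R$. By Taylor's formula, this follows from

$$\max_{|\tau|\le1/(16p)}|a+b\tau|^{p-2}\le32p\int_0^1(1-\tau)|a+b\tau|^{p-2}\,d\tau.$$

If $|b|\le4|a|$, the left side is at most $e^{1/4}|a|^{p-2}$, and the integral over $[0,1/(8p)]$ is at least $|a|^{p-2}/(18p)$. If $|b|>4|a|$, the left side is at most $(|b|/2)^{p-2}$, and the integral over $[3/4,1]$ is at least $(|b|/2)^{p-2}/32$. The inequality holds in both cases.

## 5 Conclusions

For convex polynomial constraints of fixed degree $k\ge2$ and a solution set with interior points, the optimal dimension-free iteration number of deterministic algorithms is linear in $R/\rho$, up to a logarithmic factor. An inertial relaxed algorithm attains this bound without knowing any problem constant, and the operator norm does not enter the bound. The distance of the starting point cannot be neglected in the worst case.

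We have not determined whether the logarithm is necessary for $k\ge4$, or how the optimal bound grows with $k$. The algorithm has not been tested numerically.
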